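# The Worst-Case Iteration Complexity of Trust Region Algorithms that Retain Only the Acceptance Test of TRACE

Claude

*Autonomous unpublished manuscript*

**Abstract** The TRACE algorithm of Curtis, Robinson, and Samadi makes three changes to a traditional trust region method. It compares the objective decrease with a power of the step norm, it sometimes discards a good step in order to expand the trust region, and it uses the model to decide how far to contract. We determine what the first change achieves alone. We consider globally minimized Taylor models of degree $p\ge2$, and objectives that are bounded below and have Lipschitz continuous first and $p$th derivatives. For $p\in\{2,3\}$, contraction by a constant factor yields a gradient of norm at most $\epsilon$ within the optimal $\mathcal O(\epsilon^{-(p+1)/p})$ iterations. For $p\ge4$ it does not: if the third derivative is also Lipschitz continuous, then the best dimension-independent bound is $\Theta(\epsilon^{-2(p+1)/(p+3)})$, which worsens as $p$ grows. In any fixed dimension, however, the order $\epsilon^{-(p+1)/p}$ is retained up to a polylogarithmic factor. A model-based contraction factor gives the optimal dimension-independent order for every $p$, and a random factor does so in expectation. None of these algorithms uses expansions.

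**Keywords** nonconvex optimization · trust region methods · high-order models · worst-case iteration complexity · semialgebraic geometry

**Mathematics Subject Classification** 49M37 · 65K05 · 65Y20 · 90C30 · 90C60

## 1 Introduction

Consider the minimization of a smooth, possibly nonconvex function $f:\mathbb R^n\to\mathbb R$. A standard measure of an algorithm's efficiency is the number of iterations it may need to reach a point with

$$\|\nabla f(x_k)\|\le\epsilon. \tag{1.1}$$

If the $p$th derivative of $f$ is Lipschitz continuous, then regularized Taylor models of degree $p$ need $\mathcal O(\epsilon^{-(p+1)/p})$ iterations [1]. No algorithm has a dimension-independent bound of better order [3]. A traditional trust region method with exact Hessians, on the other hand, can need on the order of $\epsilon^{-2}$ iterations [5].

Curtis, Robinson, and Samadi [8] closed this gap for $p=2$ with TRACE. Their algorithm requires the decrease in $f$ to be at least a multiple of the cubed step norm. It also rejects some steps that pass this test, expanding the trust region instead, and it chooses the radius after a failed test with the help of a regularized subproblem. They motivate the last two devices by the danger of accepting short steps, and they suggest that contraction at a linear rate can harm the complexity.

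The purpose of this paper is to decide whether the test alone is enough. We keep the test, with exponent $p+1$ for models of degree $p$, and return to the traditional radius update. Under the assumptions in the abstract, we obtain the following bounds.

| Contraction factor | Degree | Iteration bound | Theorem |
|---|---|---|---|
| constant | $p\in\{2,3\}$ | $\mathcal O(\epsilon^{-(p+1)/p})$ | 3.5 |
| constant, Lipschitz third derivative | $p\ge4$ | $\Theta(\epsilon^{-2(p+1)/(p+3)})$ over all $n$ | 3.5, 3.10 |
| constant, fixed $n$ | $p\ge2$ | $\mathcal O(\epsilon^{-(p+1)/p}\log^{q}(1/\epsilon))$, $q=q(n,p)$ | 3.14 |
| model-based | $p\ge2$ | $\mathcal O(\epsilon^{-(p+1)/p})$ | 3.7 |
| random | $p\ge2$ | $\mathcal O(\epsilon^{-(p+1)/p})$ in expectation | 3.7 |

With a constant factor, the dimension-independent exponents for $p=2,3,4,5,6,\dots$ are thus

$$\tfrac32,\quad \tfrac43,\quad \tfrac{10}7,\quad \tfrac32,\quad \tfrac{14}9,\quad\dots\ \to\ 2 .$$

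The harm anticipated in [8] does not occur for quadratic or cubic models, but it does occur from degree four onward. The reason is that four is the least degree of a nonzero univariate polynomial with two double roots.

Several alternatives to TRACE attain $\mathcal O(\epsilon^{-3/2})$ with quadratic models. Birgin and Martínez [2] pair the cubic test with quadratic regularization. Other methods tie the radius to $\epsilon$ [7], or tie both the radius and a regularization term to the gradient norm [10]. Closest to our case $p=2$ is the method of Hamad and Hinder [9]; see also Sirotenko [13]. It updates the radius by constant factors, but its acceptance ratio involves the gradient at the trial point. It also attains the optimal dependence on an unknown Lipschitz constant, which we do not claim. For $p=2$, our contribution is that a test on function values suffices, with no regularization and no knowledge of $\epsilon$. For higher degrees, the published trust region analyses that we know of [4,6] guarantee (1.1) only after $\mathcal O(\epsilon^{-2})$ iterations. To our knowledge, the threshold at degree four, the sharp exponent beyond it, and the role of the dimension are new.

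As in [8], we require global solutions of the subproblems. For $p\ge3$ these are NP-hard to compute in general [12], so our results for those degrees count iterations and evaluations rather than arithmetic operations.

We state the algorithm in §2. In §3, we reduce the analysis to counting short steps (§3.1), prove the dimension-independent upper bounds (§3.2) and the matching lower bound (§3.3), and treat fixed dimensions (§3.4). Concluding remarks are given in §4.

*Notation.* Vector norms are Euclidean, and derivatives carry the induced norms. We write $f_k:=f(x_k)$ and $g_k:=\nabla f(x_k)$. The Taylor polynomial of degree $p$ of $s\mapsto f(x_k+s)$ at $s=0$ is denoted by $T_k$.

## 2 Algorithm Description

The following assumption is in force throughout.

**Assumption 2.1** *For an integer $p\ge2$, the function $f$ is $p$ times continuously differentiable on $\mathbb R^n$ and is bounded below by $f_{min}$. Its gradient is Lipschitz continuous with constant $g_{Lip}>0$, and its $p$th derivative is Lipschitz continuous with constant $L>0$.*

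By Taylor's theorem, for all $s\in\mathbb R^n$,

$$|f(x_k+s)-T_k(s)|\le L\|s\|^{p+1},\qquad \|\nabla f(x_k+s)-\nabla T_k(s)\|\le L\|s\|^p. \tag{2.1}$$

Given a radius $\delta_k>0$, the trial step $s_k$ is any global minimizer of $T_k$ subject to $\|s\|\le\delta_k$. It is nonzero when $g_k\ne0$, and there is a multiplier $\lambda_k\ge0$ with

$$\nabla T_k(s_k)=-\lambda_ks_k,\qquad \lambda_k(\delta_k-\|s_k\|)=0. \tag{2.2}$$

We define

$$\rho_k:=\frac{f_k-f(x_k+s_k)}{\|s_k\|^{p+1}},\qquad \phi_k(r):=f_k-\min_{\|s\|\le r}T_k(s).$$

For $p=2$, the ratio $\rho_k$ is the one used in TRACE. The function $\phi_k$ is continuous and nondecreasing, and it is positive for $r>0$ when $g_k\ne0$.

Given $0<\gamma_C<\bar\gamma<1$, we consider three rules for reducing the radius.

- The *constant rule* sets $\delta_{k+1}\leftarrow\gamma_C\delta_k$.
- The *random rule* draws $\delta_{k+1}/\delta_k$ uniformly from $[\gamma_C,\bar\gamma]$, independently of the past.
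- The *model-based rule* sets
$$\delta_{k+1}\in\operatorname*{argmax}_{r\in[\gamma_C\delta_k,\,\delta_k]}\{\phi_k(r)-\mu_kr\},\qquad \mu_k:=\frac{\phi_k(\delta_k)}{(\bar\gamma-\gamma_C)\delta_k}. \tag{2.3}$$

The last rule amounts to minimizing $T_k(s)+\mu_k\max\{\|s\|,\gamma_C\delta_k\}$ over the current trust region, so it needs no evaluation of $f$. Comparison with $r=\gamma_C\delta_k$ in (2.3) gives $\mu_k(\delta_{k+1}-\gamma_C\delta_k)\le\phi_k(\delta_k)$. Hence all three rules yield $\delta_{k+1}\in[\gamma_C\delta_k,\bar\gamma\delta_k]$.

---

**Algorithm 1** Trust region algorithm with the TRACE acceptance test

**Require:** $\eta>0$, $\ 0<\gamma_C<\bar\gamma<1<\gamma_E$, and a contraction rule

1. choose $x_0\in\mathbb R^n$ and $\delta_0>0$
2. **for** $k=0,1,2,\dots$ **do**
3. &emsp;stop if $g_k=0$; otherwise compute $s_k$ and $\rho_k$
4. &emsp;**if** $\rho_k\ge\eta$ **then** [accept step]
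5. &emsp;&emsp;set $x_{k+1}\leftarrow x_k+s_k$ and $\delta_{k+1}\leftarrow\max\{\delta_k,\gamma_E\|s_k\|\}$
6. &emsp;**else** [contract trust region]
7. &emsp;&emsp;set $x_{k+1}\leftarrow x_k$ and obtain $\delta_{k+1}$ from the contraction rule

---

Every step that passes the test is accepted, and derivatives are evaluated only at $x_0$ and at accepted points.

## 3 Complexity Analysis

We partition the iterations into accepted steps and contractions:

$$\mathcal A:=\{k:\rho_k\ge\eta\},\qquad \mathcal C:=\{k:\rho_k<\eta\}.$$

Let $\epsilon\in(0,\frac12]$, and let $k_\epsilon$ be the first index, a priori possibly infinite, at which (1.1) holds. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $p$, $\delta_0$, the parameters of Algorithm 1, the assumed Lipschitz constants, and an upper bound on $f_0-f_{min}$. They never depend on $\epsilon$, and they depend on $n$ only in §3.4. The same applies to the constants hidden by $\mathcal O(\cdot)$.

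### 3.1 Reduction to Short Steps

Put $\kappa:=2L+\eta$ and $\pi_k:=\|\nabla T_k(s_k)\|$. By (2.1),

$$\|g_{k+1}\|\le\pi_k+L\|s_k\|^p\quad\text{for all }k\in\mathcal A. \tag{3.1}$$

Our first lemma shows that a step can be rejected only if $x_k$ nearly minimizes $f$ over the whole trust region.

**Lemma 3.1** *If $k\in\mathcal C$, then*

$$\phi_k(\delta_k)\le\kappa\delta_k^{p+1}\quad\text{and}\quad f(x)\ge f_k-\kappa\delta_k^{p+1}\ \text{ whenever }\|x-x_k\|\le\delta_k. \tag{3.2}$$

*Moreover, $\delta_k\ge c\epsilon$ for all $k\le k_\epsilon$.*

*Proof* If $k\in\mathcal C$, then (2.1) gives $\phi_k(\delta_k)=f_k-T_k(s_k)\le(\eta+L)\delta_k^{p+1}$. A second use of (2.1) gives (3.2).

Suppose also that $k<k_\epsilon$. A step of length $t=\min\{\delta_k,\epsilon/g_{Lip}\}$ along $-g_k$ reduces $f$ by at least $t\epsilon/2$. Thus $\kappa\delta_k^{p+1}\ge t\epsilon/2$, and so

$$\delta_k\ge c\min\{\epsilon^{1/p},\epsilon^{2/(p+1)}\}\ge c\epsilon.$$

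The last claim follows because the radius decreases only for $k\in\mathcal C$, and then $\delta_{k+1}\ge\gamma_C\delta_k$. □

Given a threshold $0<d\le\min\{1,(\epsilon/L)^{1/p}\}$, we define the set of *short* steps

$$\mathcal S:=\{k\in\mathcal A: k+1<k_\epsilon,\ \|s_k\|<d\}.$$

Let $m$ be the number of $k\in\mathcal S$ with $k-1\in\mathcal C$.

**Lemma 3.2** *Every $k\in\mathcal S$ has $\|s_k\|=\delta_k$. Furthermore,*

$$k_\epsilon\le C\big(d^{-(p+1)}+|\mathcal S|+\log(1/\epsilon)\big)\quad\text{and}\quad|\mathcal S|\le C(m+1)\log(1/\epsilon).$$

*Proof* If $k\in\mathcal S$ and $\|s_k\|<\delta_k$, then $\pi_k=0$. Then (3.1) gives $\|g_{k+1}\|\le\epsilon$, contrary to $k+1<k_\epsilon$.

At most $(f_0-f_{min})/(\eta d^{p+1})$ accepted steps have norm at least $d$, and at most $|\mathcal S|+1$ others precede $k_\epsilon$. If the first $N\le k_\epsilon$ iterations contain $a$ accepted steps, then

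$$c\epsilon\le\delta_N\le\delta_0\gamma_E^{a}\bar\gamma^{N-a}.$$

Taking logarithms proves the first bound.

If $k\in\mathcal S$ and $k-1\in\mathcal A$, then $d>\delta_k\ge\gamma_E\|s_{k-1}\|$, so $k-1\in\mathcal S$. Hence $\mathcal S$ consists of at most $m+1$ blocks of consecutive iterations. Within a block, the radius stays in $[c\epsilon,1]$ and grows by the factor $\gamma_E$ in each iteration. This proves the second bound. □

### 3.2 Dimension-Independent Upper Bounds

By (3.1) and Lemma 3.2, it suffices to control $\pi_k$ immediately after a contraction. The following lemma is where the degree enters.

**Lemma 3.3** *For each $\beta>1$ there is a constant $C_\beta$ with the following property. Let $\nu\ge0$, and let $Q$ be a polynomial of degree at most three with $Q\ge-\nu$ on $[-\beta,\beta]$ and $\max\{Q(0),Q(1)\}\le\nu$. Then all coefficients of $Q$ have magnitude at most $C_\beta\nu$.*

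*Proof* Consider the closed cone of polynomials $R$ of degree at most three that are nonnegative on $[-\beta,\beta]$. If such an $R$ has $R(0)+R(1)=0$, then $0$ and $1$ are both double roots, so $R=0$. By compactness and homogeneity, the coefficients of every $R$ in the cone are bounded by a fixed multiple of $R(0)+R(1)$. Apply this to $R=Q+\nu$. □

We apply this lemma on the line through the new trial step. The preceding rejection provides a lower bound on a segment that extends beyond the step.

**Lemma 3.4** *Suppose that the constant rule is used and that $k-1\in\mathcal C$.*

*(i) If $p\le3$, then $\pi_k\le C\delta_k^p$.*

*(ii) If $p\ge4$, the third derivative of $f$ is Lipschitz continuous, and $\delta_k\le1$, then $\pi_k\le C\delta_k^{(p+3)/2}$.*

*Proof* By (2.2), we may assume that $\|s_k\|=\delta_k=:r$. Put $\beta:=1/\gamma_C$ and $\nu:=\kappa(\beta r)^{p+1}$, and note that $x_{k-1}=x_k$ and $\delta_{k-1}=\beta r$.

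Let $Q(t):=T_k(ts_k)-f_k$. Then $Q(1)\le Q(0)=0$, and (3.2) gives $Q\ge-\nu$ on $[-\beta,\beta]$. By (2.2), $Q'(1)=-\pi_kr$. Part (i) now follows from Lemma 3.3.

For (ii), let $\psi(t):=f(x_k+ts_k)-f_k$. By (3.2) and (2.1),

$$\psi\ge-\nu\ \text{ on }[-\beta,\beta],\qquad \psi(0)=0,\qquad \psi(1)\le\nu,\qquad \pi_kr\le|\psi'(1)|+Lr^{p+1}.$$

The function $\psi'''$ has Lipschitz constant at most $Cr^4$. Hence, on $[-\beta,\beta]$, the function $\psi$ and its cubic Taylor polynomial at $0$ differ by at most $Cr^4$, as do their second derivatives. Since $\nu\le Cr^4$, Lemma 3.3 applied to this polynomial gives $|\psi''|\le Cr^4$ on $[-\beta,\beta]$. Therefore, for $0<t\le\beta-1$,

$$-\nu\le\min\{\psi(1-t),\psi(1+t)\}\le\nu-t|\psi'(1)|+Cr^4t^2.$$

The choice $t=(\beta-1)r^{(p-3)/2}$ gives $|\psi'(1)|\le Cr^{(p+5)/2}$, and (ii) follows. □

We can now bound the complexity of the constant rule.

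**Theorem 3.5** *Suppose that Algorithm 1 uses the constant rule.*

*(i) If $p\in\{2,3\}$, then $k_\epsilon=\mathcal O(\epsilon^{-(p+1)/p})$.*

*(ii) If $p\ge4$ and the third derivative of $f$ is Lipschitz continuous, then $k_\epsilon=\mathcal O(\epsilon^{-2(p+1)/(p+3)})$.*

*Proof* Take $d=c\epsilon^{1/p}$ in case (i) and $d=c\epsilon^{2/(p+3)}\le c\epsilon^{1/p}$ in case (ii), with $c$ small. If $k\in\mathcal S$ and $k-1\in\mathcal C$, then $\delta_k<d$. Lemma 3.4 and (3.1) then give $\|g_{k+1}\|\le\epsilon$, a contradiction. Thus $m=0$, and Lemma 3.2 gives the result. □

The other two rules rest on a relation between $\pi_k$ and the slope of $\phi_k$, which holds for every degree.

**Lemma 3.6** *For every $k$, $\ \pi_k\le\liminf_{t\downarrow0}\,(\phi_k(\delta_k+t)-\phi_k(\delta_k))/t$.*

*Proof* The claim is clear if $\pi_k=0$. Otherwise, the vector $s_k-t\nabla T_k(s_k)/\pi_k$ has norm at most $\delta_k+t$ and model value $T_k(s_k)-t\pi_k+o(t)$. □

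**Theorem 3.7** *Let $p\ge2$. With the model-based rule, $k_\epsilon=\mathcal O(\epsilon^{-(p+1)/p})$. With the random rule, for every integer $j\ge1$,*

$$k_\epsilon\le C\big(\epsilon^{-(p+1)/p}+j\log(1/\epsilon)\big)$$

*with probability at least $1-2^{-j}$, and $\mathbb E[k_\epsilon]=\mathcal O(\epsilon^{-(p+1)/p})$.*

*Proof* Take $d=c\epsilon^{1/p}$ with $c$ small. For $k\in\mathcal C$ we have $\phi_{k+1}=\phi_k$, and (3.2) gives $\mu_k\le C\delta_k^p$.

Under the model-based rule, the maximizer $\delta_{k+1}$ in (2.3) is less than $\delta_k$. Lemma 3.6 therefore gives $\pi_{k+1}\le\mu_k\le C\delta_{k+1}^p$. As in Theorem 3.5, we obtain $m=0$ and the stated bound.

Now consider the random rule. The monotone function $\phi_k$ is differentiable almost everywhere, and $\int_0^{\delta_k}\phi_k'\le\phi_k(\delta_k)$. Hence, conditionally on the history up to a rejection $k$, the expectation of $\phi_k'(\delta_{k+1})$ is at most $\mu_k$. By Lemma 3.6 and Markov's inequality, the conditional probability that $\pi_{k+1}>\epsilon/2$ is at most $C\delta_k^p/\epsilon$.

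Say that an *episode* begins when, before iteration $k_\epsilon$, a radius below $d/\gamma_C$ is rejected for the first time at the current iterate. It ends at the next accepted step. Radii decrease at least geometrically during an episode. Given the history up to its beginning, the probability that any of its contractions produces $\pi_{k+1}>\epsilon/2$ is thus at most

$$\frac C\epsilon\sum_{i\ge0}\big(\bar\gamma^id/\gamma_C\big)^p\le\frac12.$$

If none does, then by (3.1) the episode ends at a point with gradient norm at most $\epsilon/2+L(d/\gamma_C)^p\le\epsilon$.

Each step counted by $m$ ends a different episode without achieving (1.1). Hence $\mathbb P[m\ge j]\le2^{-j}$, and Lemma 3.2 gives both claims. □

### 3.3 A Matching Lower Bound

In this subsection we show that Theorem 3.5(ii) is sharp. The objective has a quartic double well in each of many coordinates. Each accepted step crosses one barrier and stops just short of the bottom of the next well. The coordinates are activated one at a time, as in the chain constructions of [3]. One further coordinate causes every larger radius to be rejected.

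Fix $p\ge4$, $\eta$, $\gamma_C$, $\gamma_E$, and $\delta_0$. All statements in this subsection hold for sufficiently small $h>0$, with constants depending only on these five quantities. Put

$$D:=h^{p+1},\quad\sigma:=h^{(p-3)/2},\quad N:=\lfloor1/D\rfloor,\quad\alpha:=5+\eta,\quad\tau:=D/\delta_0^2,$$

so that $D=\sigma^2h^4$. For $r>0$, let $[r]$ be the first term of $r,\gamma_Cr,\gamma_C^2r,\dots$ that is at most $h$. Define

$$h_1:=h,\qquad h_2:=[\delta_0],\qquad h_{i+1}:=[\gamma_Eh_i]\ \ (i\ge2),\qquad b_i:=(1+\sigma)h_i.$$

Then $h_i\in(\gamma_Ch,h]$ for all $i$.

Fix a smooth, compactly supported $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-2,2]$. Fix also a smooth $\Psi$ that equals $1$ on $(-\infty,\frac13]$ and $-1$ on $[\frac23,\infty)$, and let $S(t):=3t^2-2t^3$. For $(y,w)\in\mathbb R^N\times\mathbb R$, write $t_i:=y_i/b_i$ and $t_0:=1$, and define

$$f(y,w):=\sum_{i=1}^N\Big(\chi(y_i)y_i^2(y_i-b_i)^2+\alpha D\,\Psi(t_{i-1})\chi(t_i)S(t_i)\Big)+\chi(w/\delta_0)\big(\Lambda|w|^{p+1}-\tau w^2\big),$$

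where $\Lambda:=(\alpha+5)\big(2/(1-\gamma_C^2)\big)^{(p+1)/2}$. The initial point is $x_0:=(h_1,0,\dots,0)$.

**Lemma 3.8** *The gap $f(x_0)-\inf f$ and the Lipschitz constants of the derivatives of $f$ of orders $1,\dots,p$ are bounded independently of $h$.*

*Proof* For $2\le j\le p+1$, each term of the sum has $j$th partial derivatives bounded by $C(1+Dh^{-j})\le C$. Each term involves at most two consecutive coordinates. The $j$th derivative of the sum along a unit vector $u$ is therefore at most $C\sum_i(u_{i-1}^2+u_i^2)^{j/2}\le2C$ in magnitude, where $u_0:=0$. The term in $w$ also has uniformly Lipschitz derivatives up to order $p$. Finally, $f(x_0)\le C$ and $f\ge-C(ND+\tau)\ge-C$. □

To describe the iterates, put $v^j:=(b_1,\dots,b_j,0,\dots,0)\in\mathbb R^N$ and

$$e_i(t):=b_i^4t^2(1-t)^2+\alpha DS(t),\qquad E_j(y):=\sum_{i\le j}e_i(1-t_i)+\sum_{i>j}e_i(t_i).$$

Since $p\ge4$, we may assume that $\alpha D\le b_i^4/8$. We have the identities

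$$e_i(t)=\alpha D+(1-t)^2\big(b_i^4t^2-\alpha D(1+2t)\big),\qquad e_i'(t)=t(1-t)\big(b_i^4(2-4t)+6\alpha D\big).$$

From these and the definition of $e_i$, it follows that

- $e_i(t)\ge b_i^4t^2/4$ for $t\le\frac12$, and $e_i(t)\ge\alpha D$ for $t\ge\frac12$;
- $e_i(t)\le2b_i^4t^2$ and $e_i'(t)\ge b_i^4t/2$ for $0\le t\le\frac14$.

In particular $E_j\ge0$, and the first bullet gives

$$E_j(y)\le4D\ \Longrightarrow\ \|y-v^j\|\le4\sigma h/\gamma_C. \tag{3.3}$$

If in addition $y_j\le h_j$, then $1-t_j\in[\sigma/2,\frac14]$. Hence

$$E_j(y)\le4D\ \text{ and }\ y_j\le h_j\ \Longrightarrow\ \partial E_j(y)/\partial y_j\le-\gamma_C^3\sigma h^3/4. \tag{3.4}$$

Let $j<N$, $|w|\le\delta_0$, and $\|y-v^j\|\le5\sigma h/\gamma_C$. Then $\Psi(t_{i-1})$ equals $-1$ for $i\le j+1$ and $1$ for $i>j+1$. Since $S(1-t)=1-S(t)$, we obtain

$$f(y,w)=E_{j+1}(y)-(j+1)\alpha D+\Lambda|w|^{p+1}-\tau w^2. \tag{3.5}$$

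This formula also holds if $\|y-v^{j+1}\|\le5\sigma h/\gamma_C$ and $y_i=0$ for all $i>j+1$, because the only factor $\Psi$ that changes then multiplies $S(0)=0$.

We say that $(y,w)$ is at *stage* $j$ if

$$w=0,\qquad y_i=0\ \text{ for all }i>j,\qquad y_j\le h_j,\qquad E_j(y)\le3D.$$

The point $x_0$ is at stage $1$.

**Lemma 3.9** *Suppose that $x_k$ is at stage $j<N$.*

*(i) If $h_{j+1}/\gamma_C\le\delta_k\le\delta_0$, then $k\in\mathcal C$.*

*(ii) If $\delta_k=h_{j+1}$, then $k\in\mathcal A$, $\|s_k\|=h_{j+1}$, and $x_{k+1}$ is at stage $j+1$.*

*Proof* Write $x_k=(y,0)$ and $x_k+s_k=(y',w')$. Since $E_{j+1}$ is a quartic polynomial, (3.3) and (3.5) show that the model equals $E_{j+1}(y')-\tau w'^2$ up to a constant. Every global minimizer has $y_i'=0$ for $i>j+1$, since $e_i(t)>0$ for $t\ne0$. It also lies on the boundary, since the model strictly decreases in $|w'|$. In both cases of the lemma,

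$$\tau w'^2\le D\qquad\text{and}\qquad\alpha D\le E_{j+1}(y)=E_j(y)+\alpha D\le(\alpha+3)D.$$

(i) By (3.3), $\|v^{j+1}-y\|=h_{j+1}(1+\mathcal O(\sigma))\le\delta_k$. Comparison with $(v^{j+1},0)$ gives $E_{j+1}(y')\le D$. By (3.3) again, $\|y'-y\|\le\gamma_C\delta_k(1+\mathcal O(\sigma))$. As the step is on the boundary and $\delta_k>h$, we get $w'^2\ge(1-\gamma_C^2)h^2/2$. Now (3.5) yields

$$f(y',w')-f(y,0)\ge(\alpha+5)D-D-(\alpha+3)D>0.$$

(ii) Take $v^j$, replace its $(j+1)$st coordinate by $(h_{j+1}^2-\|y-v^j\|^2)^{1/2}$, and set $w=0$. This point is feasible and has $1-t_{j+1}=\sigma+\mathcal O(\sigma^2)$, so its value of $E_{j+1}$ is at most $3D$. Therefore

$$E_{j+1}(y')\le3D+\tau w'^2\le4D.$$

By (3.3) and feasibility, $0<y'_{j+1}\le h_{j+1}$. Then (3.4) and (2.2) give $\lambda_k\ge\gamma_C^3\sigma h^2/4>2\tau$. The last component of (2.2) reads $(\lambda_k-2\tau)w'=0$, so $w'=0$. Thus $(y',0)$ is at stage $j+1$. By (3.5), the decrease in $f$ is at least $(\alpha-3)D\ge\eta h_{j+1}^{p+1}$, so the step is accepted. □

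**Theorem 3.10** *Fix $p\ge4$, $\eta$, $\gamma_C$, $\gamma_E$, and $\delta_0$. For every sufficiently small $\epsilon$, there are a dimension $n=\mathcal O(\epsilon^{-2(p+1)/(p+3)})$, a function $f$ on $\mathbb R^n$, and a point $x_0$ for which Algorithm 1 with the constant rule has*

$$k_\epsilon\ge c\,\epsilon^{-2(p+1)/(p+3)},$$

*whichever global subproblem solutions are chosen. The gap $f(x_0)-\inf f$ and the Lipschitz constants of the derivatives of orders $1,\dots,p$ are bounded independently of $\epsilon$.*

*Proof* Define $h$ by $\epsilon=\gamma_C^3h^{(p+3)/2}/8=\gamma_C^3\sigma h^3/8$. We may assume that $\gamma_Eh\le\delta_0$. By Lemma 3.9 and the definition of $\{h_i\}$, the algorithm contracts at stage $j$ until the radius equals $h_{j+1}$, and then moves to stage $j+1$. By (3.4) and (3.5), the gradient norm is at least $2\epsilon$ at every stage $j<N$. Hence $k_\epsilon\ge N-1\ge h^{-(p+1)}-2$. Lemma 3.8 gives the remaining claims. □

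### 3.4 Complexity in Fixed Dimension

The preceding example needs a polynomial with many separate wells. We now show that no comparable behavior is possible in a fixed dimension. Throughout this subsection the constant rule is used, and constants may depend on $n$.

We begin with a geometric statement. A *chain* is a finite sequence of points $z_0,z_1,\dots$ in $\mathbb R^n$. Its *hops* have lengths $\ell_i:=\|z_{i+1}-z_i\|>0$ and directions $u_i:=(z_{i+1}-z_i)/\ell_i$. Given a nondecreasing function $\Omega$ from $[1,\infty)$ to the positive integers, we call a chain *$\theta$-admissible* if the following hold.

- **(a)** $\ell_{i+1}\le\gamma_E\ell_i$ for all $i$.
- **(b)** There is a polynomial $P$ of degree at most $p$ such that, for every hop $i$,
$$|P(z_{i+1})|\le6\min_j\ell_j,\qquad\|\nabla P(z_{i+1})\|\ge1,\qquad\Big\|u_i+\frac{\nabla P(z_{i+1})}{\|\nabla P(z_{i+1})\|}\Big\|\le\theta.$$
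- **(c)** For all $\ell>0$ and $R\ge1$, no $\Omega(R)$ consecutive hops, each of length at least $\ell$, stay within distance $R\ell$ of their starting point.

The next lemma is proved in Appendix A.

**Lemma 3.11** *There are $K_*$ and $\theta_*>0$, depending only on $n$, $p$, $\gamma_E$, and $\Omega$, such that every $\theta_*$-admissible chain with $K_*$ hops has a hop shorter than $\ell_0/2$.*

To apply it, replace $f$ by $\epsilon^{-(p+1)/p}f(\epsilon^{1/p}\,\cdot)$ and rescale the iterates and radii accordingly. This preserves $L$ and the ratios $\rho_k$. We now have $\|g_k\|>1$ and $\delta_k\ge c\epsilon$ for $k<k_\epsilon$.

A *run* is a set of iterations $\{k,\dots,k'-1\}$ with $k'<k_\epsilon$. Its *drop* is $f_k-f_{k'}$, and its *length* is the sum of the norms of its accepted steps. It is an *$R$-run* if all of its radii are at most $R$. By (3.1), an accepted step in a run lies on the trust region boundary whenever its norm is at most $L^{-1/p}$.

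**Lemma 3.12** *There are $K$ and $r_0>0$, independent of $\epsilon$, with the following property. If a run has $K$ iterations, first radius $r\le r_0$, and drop at most $r$, then one of its radii is less than $r/2$.*

*Proof* We first show that every chain of successive accepted boundary steps satisfies (c), with $\Omega$ depending only on $n$, $p$, $L$, $\eta$, and $\gamma_E$. Consider consecutive hops of length at least $\ell$ that stay in a ball of radius $R\ell$. Their lengths lie in $[\ell,2R\ell]$.

Call a point between two of these hops *marked* if a rejection occurs there. At an unmarked point the hop length grows by the factor $\gamma_E$, so at most $\log_{\gamma_E}(2R)$ consecutive points are unmarked. At a marked point $z$, the first rejected radius lies in $[\ell,2\gamma_ER\ell]$. By (3.2), $f\ge f(z)-\kappa(2\gamma_ER\ell)^{p+1}$ within distance $\ell$ of $z$. Each hop reduces $f$ by at least $\eta\ell^{p+1}$, so at most $\kappa(2\gamma_ER)^{p+1}/\eta$ of the later points lie that close to $z$. Covering the ball by $CR^n$ sets of diameter $\ell$ now bounds the number of marked points, and hence the number of hops. This defines $\Omega$, and Lemma 3.11 supplies $K_*$ and $\theta_*$.

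Suppose that a run as in the statement begins at iteration $k$ and has all radii at least $r/2$. If its first $K-1$ iterations contain $a$ accepted steps, then $\gamma_E^a\gamma_C^{K-1-a}\ge\frac12$. Thus $a\ge K_*$ for $K$ large.

Consider the chain formed by the first $K_*$ accepted steps. It stays within distance $Cr$ of $x_k$. For $r_0$ small, all of its hops are therefore boundary steps. Hence (a) and (c) hold, and $\ell_i\ge r/2\ge\ell_0/2$ for all $i$.

Let $P(z):=2(T_k(z-x_k)-f_k)$. By (2.1), for $r_0$ small, at every point of the chain we have

$$|P|\le2r+Cr^{p+1}\le3r\qquad\text{and}\qquad\|\nabla P\|\ge2-Cr^p\ge1.$$

By (2.1) and (2.2), $\nabla P(z_{i+1})$ is within $Cr^p$ of a nonnegative multiple of $-u_i$. Hence (b) holds with $\theta=\theta_*$ for $r_0$ small. This contradicts Lemma 3.11. □

We next bound the time that the algorithm can spend at small radii. Let $J=J(n,p)\ge2$ be the constant of Lemma A.1, and put $q:=1+\log_2J$.

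**Lemma 3.13** *There is $R_0\in(0,\min\{\frac12,L^{-1/p}\}]$, independent of $\epsilon$, such that every $R_0$-run has at most $C\log^q(1/\epsilon)$ iterations.*

*Proof* Let $M\ge1$ and $R\le\min\{r_0,\frac12,L^{-1/p}\}$. We first decompose an $R$-run of length at most $MR$.

For each rejection $k$ in the run, let $y_k$ minimize $f(y)+2\kappa\delta_k^p\|y-x_k\|$ over the trust region. By (3.2), $y_k$ is an interior point, and

$$\|\nabla f(y_k)\|\le2\kappa R^p,\qquad|f(y_k)-f_k|\le\kappa R^{p+1}.$$

All $y_k$ lie within $2MR$ of the first iterate of the run. If $P$ is the Taylor polynomial of $f$ at that iterate, then (2.1) gives $\|\nabla P(y_k)\|\le C(MR)^p$ and $|P(y_k)-f_k|\le C(MR)^{p+1}$. By Lemma A.1(i), the values $f_k$ at the rejections lie in $J$ intervals of length $\omega:=C(MR)^{p+1}$. Since $\{f_k\}$ is monotone, the run splits into at most $J$ runs with drop at most $\omega$ and at most $J+1$ runs without rejections.

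In a run without rejections, the radius grows geometrically. Such a run has at most $C\log(1/\epsilon)$ iterations and length at most $CR$.

In a run with drop at most $\omega$, Lemma 3.12 applies from any iteration whose radius $r$ is at least $\omega$. Within $K$ iterations, either the run ends or the radius falls below $r/2$, and meanwhile the radius is at most $\gamma_E^Kr$. Thus, after at most $C\log(1/\epsilon)$ iterations of total length at most $2K\gamma_E^KR$, either the run has ended or the radius is below $\omega$. Whenever the radius later returns to $[\omega,\infty)$, it does so at a value of at most $\gamma_E\omega$. By the same argument, it never again exceeds $\gamma_E^{K+1}\omega$. Since $p+1>2$, this bound is at most $R^2$ once $R$ is small in terms of $M$.

In summary, for such $R$, the run consists of at most $J$ many $R^2$-runs, together with at most $C\log(1/\epsilon)$ other iterations of total length at most $C_1R$. The constant $C_1$ does not depend on $M$. Set $M:=C_1+2$, and choose $R_0$ so small that this decomposition is valid for all $R\le R_0$ and that $JMR_0<1$.

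We claim that every $R$-run with $R\le R_0$ has length at most $MR$. This is vacuous for $R<c\epsilon$, so it suffices to deduce the claim for $R$ from the claim for $R^2$. A longer $R$-run would have an initial part with length in $((M-1)R,MR]$. But the decomposition bounds the length of that part by

$$C_1R+JMR^2<(M-1)R,$$

a contradiction.

The decomposition therefore applies to every $R$-run with $R\le R_0$. The largest number $N(R)$ of iterations in an $R$-run satisfies

$$N(R)\le C\log(1/\epsilon)+JN(R^2),\qquad N(R)=0\ \text{ for }R<c\epsilon.$$

Started at $R_0\le\frac12$, this recursion ends after at most $\log_2\log(1/\epsilon)+C$ levels. The result follows. □

We are ready for the main result of this subsection.

**Theorem 3.14** *For every $n\ge1$ and $p\ge2$ there is $q=q(n,p)$ such that, under Assumption 2.1, Algorithm 1 with the constant rule has*

$$k_\epsilon=\mathcal O\big(\epsilon^{-(p+1)/p}\log^q(1/\epsilon)\big),$$

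*where the hidden constant may depend on $n$.*

*Proof* Return to the original scaling and take $d:=R_0\epsilon^{1/p}/\gamma_E$. Every short step belongs to a maximal run with radii at most $\gamma_Ed$. By Lemma 3.13, each such run has at most $C\log^q(1/\epsilon)$ iterations. Each one, except possibly the last, ends with an accepted step that raises the radius above $\gamma_Ed$, and such a step has norm greater than $d$. There are thus at most $Cd^{-(p+1)}$ of these runs. Hence $|\mathcal S|\le Cd^{-(p+1)}\log^q(1/\epsilon)$, and Lemma 3.2 completes the proof. □

## 4 Conclusion

We have separated the roles of the three modifications in TRACE, for Taylor models that are minimized globally. Expansions are not needed for the optimal order of complexity at any degree. For quadratic and cubic models, the acceptance test is the only modification required. From degree four onward, a constant contraction factor is suboptimal by a power of $\epsilon$ that we have determined exactly, and a random or model-based factor removes the loss. A loss of a power of $\epsilon$ requires the dimension to grow with $1/\epsilon$.

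We have not determined whether the logarithmic factor in Theorem 3.14 is necessary for $p\ge4$. We have also not treated inexact subproblem solutions. Our analysis uses global optimality through Lemma 3.1, which turns one rejected step into a lower bound on $f$ over the whole trust region.

## A Semialgebraic Estimates

We use two standard facts about semialgebraic families; see [14, Chaps. 3, 6, 7].

- If $X$ is a semialgebraic set of triples $(a,t,z)$, then there is a semialgebraic map $(a,t)\mapsto z_a(t)$, defined on the projection of $X$, whose graph lies in $X$.
- Suppose that finitely many semialgebraic functions of $(a,t)$, with $t\in\mathbb R$, have a common domain. Then, for each $a$, the domain in $t$ splits into points and open intervals on which all the functions are $C^1$ and monotone. The number of pieces is bounded independently of $a$.

Part (i) of the next lemma is the polynomial case of Yomdin's quantitative Sard theorem [15]. The proofs of both parts differentiate along a semialgebraic selection, a device familiar from Kurdyka's work [11]. Single points count as intervals.

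**Lemma A.1** *There is $J=J(n,p)\ge2$ such that the following hold for every polynomial $P$ of degree at most $p$ on $\mathbb R^n$ and all $R,\beta,\vartheta>0$.*

*(i) The set $\{P(z):\|z\|\le R,\ \|\nabla P(z)\|\le\beta\}$ is a union of at most $J$ intervals of total length at most $J\beta R$.*

*(ii) The set*

$$Y:=\big\{\|z\|:\ \|z\|\ge1,\ |P(z)|\le6,\ \|\nabla P(z)\|\ge1,\ |z^T\nabla P(z)|\ge\vartheta\|z\|\|\nabla P(z)\|\big\}$$

*is a union of at most $J$ intervals, and $\int_Ydt/t\le J/\vartheta$.*

*Proof* Regard $R$, $\beta$, $\vartheta$, and the coefficients of $P$ as the parameter $a$. In each case, select a point $z(t)$ that witnesses the membership of $t$ in the set. The facts above bound the number of intervals. They also show that the integral of the absolute derivative of each scalar function used below is at most a constant, depending only on $n$ and $p$, times its supremum norm.

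For (i), differentiating $P(z(t))=t$ gives $1\le\beta\|z'(t)\|$. The coordinates of $z(t)$ are bounded by $R$, so integration gives the claim.

For (ii), write $z(t)=te(t)$ with $\|e(t)\|=1$, and let $v(t):=P(z(t))$. Then $v'=e^T\nabla P+t\,e'^T\nabla P$. Dividing by $t\|\nabla P\|\ge1$ gives

$$\vartheta/t\le|v'(t)|+\|e'(t)\|.$$

Since $|v|\le6$ and the coordinates of $e$ are bounded by $1$, integration gives the claim. □

*Proof of Lemma 3.11* Write $\gamma:=\gamma_E$. Call a chain *$(j,\theta)$-flat* if it is $\theta$-admissible and all of its directions lie within distance $\theta$ of one $j$-dimensional linear subspace. This property passes to subchains of consecutive points.

We prove by induction on $j\le n$ that there are $K_j$ and $\theta_j\in(0,\frac12]$ such that every $(j,\theta_j)$-flat chain with $K_j$ hops has a hop shorter than $\ell_0/2$. The case $j=n$ is the lemma. For $j=0$ the statement holds vacuously with $K_0=1$ and $\theta_0=\frac12$.

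Assume the statement for some $j<n$. Take any $(j,\theta_j)$-flat chain, cut it before the first hop that is shorter than half of its initial hop, and repeat. Each piece has at most $K_j$ hops, and the initial hops of successive pieces at least halve. By (a),

$$\text{every $(j,\theta_j)$-flat chain has total length at most }M\ell_0,\quad\text{where }M:=2K_j\gamma^{K_j}. \tag{A.1}$$

Put $\vartheta:=\theta_j/(200\gamma^2M)$. By Lemma A.1(ii), there is $\bar R$, depending only on $n$, $p$, $\gamma$, and $\vartheta$, such that for every $P$ some $R\in[2,\bar R]$ satisfies $[R/2,4\gamma R]\cap Y=\emptyset$. Define

$$K_{j+1}:=\Omega(8\gamma\bar R),\qquad\theta_{j+1}:=\vartheta/(2\gamma K_{j+1}).$$

Suppose, for a contradiction, that a chain with $K_{j+1}$ hops is $(j+1,\theta_{j+1})$-flat with respect to a subspace $V$, and that all of its hops have length at least $\ell_0/2$. After translating and scaling, and replacing $P$ by $P(z_0+\ell_0\,\cdot)/\ell_0$, we may assume that $z_0=0$ and $\ell_0=1$. Choose $R$ for this polynomial. By (b),

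$$|u_i^Tz_{i+1}|\le2\vartheta\|z_{i+1}\|\quad\text{whenever}\quad R/2\le\|z_{i+1}\|\le4\gamma R. \tag{A.2}$$

We show that the whole chain stays within distance $4\gamma R$ of the origin. This contradicts (c) with $\ell=\frac12$ and completes the induction.

We may assume that there is a first index $a$ with $\|z_a\|\ge R$. Then $a\ge2$. By (a), all hops before $z_a$ have length at most $2\gamma R$, so $\|z_a\|\le3\gamma R$. Squaring the inequality $\|z_a-\ell_{a-1}u_{a-1}\|<\|z_a\|$ and using (A.2) gives

$$\ell_{a-1}<2u_{a-1}^Tz_a\le12\gamma\vartheta R. \tag{A.3}$$

Let $e:=z_a/\|z_a\|$. Since $z_a$ is the sum of the preceding hops,

$$\operatorname{dist}(e,V)\le2\gamma K_{j+1}\theta_{j+1}=\vartheta.$$

The projection of $e$ onto $V$ thus has norm at least $\frac12$. Consequently $U:=V\cap e^\perp$ has dimension $j$, and every direction of the chain satisfies

$$\operatorname{dist}(u_i,U)\le\vartheta+2(|u_i^Te|+\vartheta).$$

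Let $B$ be the ball of radius $\theta_jR/8$ about $z_a$. If $z_{i+1}\in B$, then (A.2) applies, and $z_{i+1}/\|z_{i+1}\|$ is within $\theta_j/4$ of $e$. Hence $|u_i^Te|\le2\vartheta+\theta_j/4$, and so

$$\operatorname{dist}(u_i,U)\le7\vartheta+\theta_j/2\le\theta_j.$$

Suppose that $z_a,\dots,z_i\in B$. Then the chain $z_{a-1},\dots,z_i$ is $(j,\theta_j)$-flat, and by (A.1) its length is at most $M\ell_{a-1}$. If there is a further hop, then (a) and (A.3) give

$$\|z_{i+1}-z_a\|\le2\gamma M\ell_{a-1}\le24\gamma^2M\vartheta R\le\theta_jR/8.$$

By induction on $i$, all points from $z_a$ onward lie in $B$. The chain therefore stays within distance $4\gamma R$ of the origin, as required. □
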